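# The worst, the median and the best location: optimal rate exponents for the extreme value index under heteroscedastic extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of heteroscedastic extremes, independent observations have asymptotically proportional tails. Gardes (2015) estimates their common real extreme value index either locally or from the pooled sample. We determine how far the resulting rate exponents can be improved when the tails are Hölder continuous in the covariate and approach a generalized Pareto tail at a polynomial speed that varies with the covariate. Suppose first that the design is regular and that the second-order exponent is Lipschitz, with a given distribution but an unknown arrangement. The best rate is then governed by its minimum for estimators based on the pooled sample, by its median in the minimax sense, and by its maximum when the rate is required for each fixed model. Without regularity of this exponent, a single estimator attains the whole-sample rate when the approximation is accurate on an unknown interval, and the local rate when it is accurate on an unknown set of positive measure. A lower bound on a fixed model shows that both exponents are optimal, even if the tail is exactly generalized Pareto on an unknown set of Hausdorff dimension one. We also characterize the Borel families of closed sets whose unknown members can be exploited, when the local rate is faster than the pooled one.

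**Keywords.** Extreme value index, heteroscedastic extremes, second-order condition, lower bounds, adaptation.

**AMS Subject Classifications.** 62G32; 62G20; 62C20.

## 1 Introduction

Floods, large claims and market losses are described by the upper tail of a distribution. This tail is usually approximated by a multiple of a generalized Pareto survival function

$$G(z)=\left(1+\gamma\,\frac{z-\mu}{\sigma}\right)_+^{-1/\gamma},\qquad z\ge\mu, \tag{1}$$

read as $e^{-(z-\mu)/\sigma}$ when $\gamma=0$. The shape $\gamma\in\mathbb R$ is the extreme value index. How well it can be estimated depends on the relative error of the approximation, which we take to be $O(G^\rho)$ for a second-order exponent $\rho>0$. Two rate exponents appear throughout:

$$r(\rho):=\frac{1}{2+1/\rho},\qquad r(\rho,\beta):=\frac{1}{2+1/\rho+1/\beta}.$$

They are extended by continuity to $\rho\in\{0,\infty\}$.

**Identically distributed observations** For an *i.i.d.* sample, the optimal rate is $n^{-r(\rho)}$, see Hall and Welsh [15] and Drees [9]. For heavy tails, adaptation to an unknown $\rho$ is studied by Carpentier and Kim [4] and by Lederer *et al.* [17].

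**Heteroscedastic extremes** Einmahl *et al.* [10] consider survival functions $S_x$, $x\in[0,1]$, with asymptotically proportional heavy tails. Gardes [13] treats all $\gamma\in\mathbb R$ and irregular designs, and his procedure offers two estimators of the same index.

*The global estimator* applies a functional to the pooled empirical survival function. When the exponent $\rho$ holds at every location, the conditions of [13, Corollary 3] lead at best to the rate $n^{-r(\rho)}$.

*The local estimator* applies the functional to a kernel estimator of $S_{x_0}$. When the exponent $\rho$ holds at $x_0$ and the tails are $\beta$-Hölder in $x$, [13, Corollary 2] leads at best to $n^{-r(\rho,\beta)}$.

Section 3.3 of [13] prefers the global estimator, which is justified when the approximation is equally good everywhere. Proportionality of the tails does not imply this. Later work on heterogeneous heavy-tailed data also relies on the average distribution, see [6, 11]. The closest work is that of Daouia *et al.* [7], who find optimal weights for a fixed number of heavy-tailed samples with different second-order parameters. Their effective sample sizes are all of the same order, so the least accurate sample sets the rate (see their Remark 1).

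**Purpose of the paper** We ask whether the locations where the approximation is best can be exploited without knowing where they are. The difficulty is that an inaccurate location can look exactly generalized Pareto, with a wrong index, over the whole observed range. Our answer has three parts.

- Changing the functional does not help. On a regular design, every estimator based on the pooled sample is limited by the worst location (Proposition 1).
- For fixed models with Hölder tails, accuracy $\rho$ on an unknown interval gives the exponent $r(\rho)$. On an unknown set of positive measure it gives $r(\rho,\beta)$, and on an unknown null set it gives nothing. These statements are optimal (Theorems 1 and 2). Corollary 2 characterizes the families of sets that can be exploited.
- If a uniform guarantee is required and the second-order exponent is Lipschitz, the decisive value is its median (Theorem 3).

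To our knowledge, these results are new even for $\gamma>0$. Several tools are borrowed. The intersection of confidence intervals comes from Goldenshluger and Nemirovski [14], and the use of countably many closed hypotheses from Dembo and Peres [8]. Brown *et al.* [2] showed that fixed-parameter and minimax adaptation can differ. The lower bound combines an iterated construction, in the spirit of the individual lower rates of [1], with moment matching [18], which was applied to shifted outliers in [3]. The role of the median recalls the majority rule for invalid instruments [16].

Section 2 contains the estimator and the main bounds, and Section 3 their applications. Numerical values of the exponents are given in Section 4, concluding remarks in Section 5 and the proofs in Section 6.

## 2 Estimation of the extreme value index

We work in the following framework.

**(F)** A *model of smoothness* $\beta\in(0,1]$ consists of survival functions $S_x$, $x\in[0,1]$, a function $G$ of the form (1) and a positive function $c$. All the $S_x$ have the right endpoint $z^*$ of $G$, and $x\mapsto S_x(z)$ is continuous for every $z$. Moreover, $S_x(z)/G(z)\to c(x)$ uniformly in $x$ as $z\uparrow z^*$ and, for some $L$,

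$$|S_x(z)-S_{x'}(z)|\le L|x-x'|^\beta G(z),\qquad x,x'\in[0,1],\ z>\mu. \tag{2}$$

This is model (M.3) of [13] with a generalized Pareto reference, and (2) is a Hölder form of conditions (8) and (11) there. We observe independent $Y_1,\dots,Y_n$, where $Y_i$ has survival function $S_{x_i}$. The design $0\le x_1\le\dots\le x_n\le1$ may depend on $n$, but the model does not. For upper bounds we keep the design condition of [13].

**(D)** With $x_0=0$ and $x_{n+1}=1$, all gaps $x_i-x_{i-1}$ are at most $d/n$, for some constant $d$.

A set $A\subset[0,1]$ is called *$\rho$-accurate* if, for some constant $C$,

$$|S_x(z)-c(x)G(z)|\le C\,G(z)^{1+\rho},\qquad x\in A,\ z>\mu. \tag{3}$$

It is called *exact*, or $\infty$-accurate, if the left-hand side vanishes. Lebesgue measure is written $|A|$.

### 2.1 Definition of the estimator

The non-empty closed subsets of $[0,1]$ form a compact space for the Hausdorff distance. A family of such sets is *linked* if any two members intersect, and *$\sigma$-linked* if it is a countable union of linked families. The closure of a linked family is linked.

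The main example is the family $\mathcal A_+$ of closed sets of positive measure. By Lebesgue's density theorem, it is the union of the linked families $\{A:|A\cap I|>|I|/2\}$, where $I$ runs over the intervals with rational endpoints.

Fix a $\sigma$-linked family $\mathcal A$, covered by compact linked families $\mathcal L_1,\mathcal L_2,\dots$, and a countable dense set $\mathcal R\subset(0,\infty)$. A *hypothesis* is a quadruple $(M,\rho,\beta,\mathcal L)$, where $M$ is a positive integer and $\rho,\beta\in\mathcal R$ with $\beta\le1$. The family $\mathcal L$ is either one of the $\mathcal L_m$, or $\{I\}$ for a non-degenerate closed interval $I$ with rational endpoints. We enumerate the hypotheses as $H_1,H_2,\dots$

The *candidates* of a hypothesis are the triples $\vartheta=(G,c,A)$ such that

$$|\gamma|,|\mu|\le M,\qquad \sigma,\,c(x)\in[1/M,M],\qquad |c(x)-c(x')|\le M|x-x'|^\beta,\qquad A\in\mathcal L.$$

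They form a compact set, by the Arzelà–Ascoli theorem. Each candidate defines a band

$$S^\pm_\vartheta(x,z):=G(z)\left\{c(x)\pm M\left[G(z)^\rho+\operatorname{dist}(x,A)^\beta\right]\right\},\qquad z>\mu,$$

which is jointly continuous in $(\vartheta,x,z)$.

For a closed interval $W\subset[0,1]$, let $N_W(z):=\sum_{x_i\in W}\mathbb I_{\{Y_i>z\}}$. Put $\Delta_n:=1+2\sqrt{\ln n}$. A candidate is *accepted* if, for all $W$ and all $z>\mu$,

$$\Big(\sum_{x_i\in W}S^-_\vartheta(x_i,z)\Big)_+^{1/2}-\Delta_n\le N_W(z)^{1/2}\le\Big(\sum_{x_i\in W}S^+_\vartheta(x_i,z)\Big)^{1/2}+\Delta_n. \tag{4}$$

Let $\Gamma_{n,j}$ be the convex hull of the indices $\gamma$ of the accepted candidates of $H_j$, with $\Gamma_{n,j}=\mathbb R$ if there is none. Among the sets

$$\Gamma_{n,1}\cap\dots\cap\Gamma_{n,j},\qquad j=1,\dots,n,$$

take the last non-empty one. The estimator $\hat\gamma_n$ is its point closest to $0$.

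Since the band is continuous in $z$, the left inequality in (4) can equivalently be written with $\mathbb I_{\{Y_i\ge z\}}$. Acceptance is therefore a closed condition on the pair (sample, candidate). It follows that the $\Gamma_{n,j}$ are closed and that $\hat\gamma_n$ is measurable.

### 2.2 Rates of convergence

**Theorem 1.** *Assume (D). Let $\rho,\beta\in\mathcal R$, and consider a model of smoothness $\beta$ with any index $\gamma\in\mathbb R$.*

*(i) If some non-degenerate interval is $\rho$-accurate, then $\hat\gamma_n-\gamma=\mathcal O_{\mathbb P}\big((\ln n/n)^{r(\rho)}\big)$.*

*(ii) If some member of $\mathcal A$ is $\rho$-accurate, then $\hat\gamma_n-\gamma=\mathcal O_{\mathbb P}\big((\ln n/n)^{r(\rho,\beta)}\big)$.*

The estimator knows neither the accurate set nor the values of $\rho$, $\beta$ and the constants. No speed of convergence is assumed outside the accurate set.

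### 2.3 Lower bounds

A minimax bound cannot show that Theorem 1 is optimal, because its unfavorable model changes with $n$. We need one model on which a given estimator fails infinitely often.

A *Cantor family* is a family $(A_w)$, $w\in\{0,1\}^{\mathbb N}$, of pairwise disjoint non-empty closed sets depending continuously on $w$. The singletons of the Cantor set form one. For another, let $A_w$ consist of the numbers having a base-4 expansion whose digit of rank $j^2$ is $2w_j$ for all $j$. These sets are disjoint because no such expansion ends in 3's. They have Hausdorff dimension one because the squares have density zero.

**Theorem 2.** *Let $0<\rho_0\le\rho_1\le\infty$, $\beta\in(0,1]$ and $\eta\in(0,1)$. Let $(A_w)$ be a Cantor family, let $O\subset\mathbb R$ be a non-empty open interval, and put*

$$r^*:=\max\{r(\rho_0),\,r(\rho_1,\beta)\}.$$

*For any sequence of designs and any sequence of estimators $\tilde\gamma_n$, there is a model of smoothness $\beta$, with $\gamma\in O$, in which*

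- *the interval $[0,1]$ is $\rho_0$-accurate,*
- *a closed set of measure at least $1-\eta$ is $\rho_1$-accurate,*
- *one of the sets $A_w$ is exact,*

*and for which*

$$\limsup_{n\to\infty}\ \mathbb P\left(|\tilde\gamma_n-\gamma|>n^{-r^*}(\ln n)^{-7}\right)=1. \tag{5}$$

When $x_i=i/n$, the global survival estimator of [13] is the usual empirical survival function. Every functional of it is symmetric in $Y_1,\dots,Y_n$, even if its threshold is chosen from the pooled data. Such estimators satisfy a stronger bound.

**Proposition 1.** *Let $x_i=i/n$ and $\rho_0\in(0,\infty)$, and let $I_0\subset[0,1]$ be a non-degenerate interval. For any sequence of symmetric estimators, there is a model of smoothness $1$ in which $[0,1]$ is $\rho_0$-accurate, $[0,1]\setminus I_0$ is exact, and (5) holds with $r^*=r(\rho_0)$.*

## 3 Applications

We say that an estimator *has exponent* $s>0$ on a model if its error is $\mathcal O_{\mathbb P}(n^{-s})$. The *best exponent* of a class is the supremum of the $s$ such that one estimator has exponent $s$ on every model of the class.

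### 3.1 Arbitrary second-order exponents

Let $\rho(x)$ be the supremum of the $\rho$ for which $\{x\}$ is $\rho$-accurate, with $\sup\emptyset=0$. This function has one essential supremum for Lebesgue measure and another for Baire category:

$$\rho_{\rm Leb}:=\sup\{\rho>0:|\{\rho(\cdot)>\rho\}|>0\},\qquad \rho_{\rm cat}:=\sup\{\rho>0:\{\rho(\cdot)>\rho\}\text{ is not meagre}\}.$$

**Corollary 1.** *Assume (D) and take $\mathcal A=\mathcal A_+$. For every $\beta\in(0,1]$ and every model of smoothness $\beta$, the estimator $\hat\gamma_n$ has every positive exponent smaller than*

$$\max\{r(\rho_{\rm cat}),\,r(\rho_{\rm Leb},\beta)\}.$$

*For $0<\rho_0\le\rho_1\le\infty$, the class of models of smoothness $\beta$ with $\rho_{\rm cat}\ge\rho_0$ and $\rho_{\rm Leb}\ge\rho_1$ has best exponent $r^*$. This remains true if the models are also required to have an exact set of Hausdorff dimension one.*

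Both rates of [13] therefore enter the optimal exponent. The global one is evaluated at $\rho_{\rm cat}$ and the local one at $\rho_{\rm Leb}$.

### 3.2 Families of accurate sets

The next result says when an unknown accurate set is as useful as a known accurate point is to the local estimator.

**Corollary 2.** *Assume (D). Let $0<\rho_0<\rho_1<\infty$ and $\beta\in(0,1]$ satisfy $r(\rho_1,\beta)>r(\rho_0)$. Let $\mathcal A$ be a non-empty Borel, or analytic, family of non-empty closed subsets of $[0,1]$. Consider the class of models of smoothness $\beta$ in which $[0,1]$ is $\rho_0$-accurate and some member of $\mathcal A$ is $\rho_1$-accurate.*

*(i) If every pairwise disjoint subfamily of $\mathcal A$ is countable, the best exponent is at least $r(\rho_1,\beta)$.*

*(ii) Otherwise, the best exponent is $r(\rho_0)$.*

### 3.3 Lipschitz second-order exponents

Fix $M\ge2$ and a non-decreasing $M$-Lipschitz function $\varrho:[0,1]\to(0,\infty)$. Its minimum, median and maximum are $\varrho(0)$, $\varrho(1/2)$ and $\varrho(1)$.

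**(M)** The model has smoothness $1$, with $|\gamma|\le M$ and $1/M\le c\le M$. There is an $M$-Lipschitz function $\tilde\varrho$, with the same distribution as $\varrho$ under Lebesgue measure, such that

$$|S_x(z)-c(x)G(z)|\le M\,G(z)^{1+\tilde\varrho(x)},\qquad x\in[0,1],\ z>\mu.$$

If $Y_{[1]}\ge Y_{[2]}\ge\dots$ are the observations made in $W$, the estimator of Pickands [19] is

$$\hat\gamma_W(k):=\log_2\frac{Y_{[k]}-Y_{[2k]}}{Y_{[2k]}-Y_{[4k]}},$$

set to $0$ when undefined. Cut $[0,1]$ into $B$ equal intervals, where $B$ is the smallest odd integer not less than $\ln n$. Let $\check\gamma_n$ be the median of the $B$ corresponding Pickands estimators, with

$$k=\lceil\tau_n^{-2}\ln n\rceil,\qquad \tau_n=\big((\ln n)^2/n\big)^{r(\varrho(1/2))}.$$

**Theorem 3.** *Let $x_i=i/n$ and consider the class of models satisfying (M).*

*(i) Among symmetric estimators, the best exponent is $r(\varrho(0))$.*

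*(ii) The minimax exponent is $r(\varrho(1/2))$. More precisely, there are $C,a>0$ such that, for large $n$,*

$$\sup_{\rm (M)}\mathbb P\big(|\check\gamma_n-\gamma|>C\tau_n\big)\le\frac4n,\qquad \inf_{\tilde\gamma_n}\sup_{\rm (M)}\mathbb P\big(|\tilde\gamma_n-\gamma|\ge a\,n^{-r(\varrho(1/2))}\big)\ge\frac14.$$

*(iii) Among all estimators, the best exponent is $r(\varrho(1))$.*

## 4 Illustration

**A Burr family** Let $\gamma>0$, $\varrho(x)=(1+6x)/4$ and $S_x(z)=(1+z^{\varrho(x)/\gamma})^{-1/\varrho(x)}$ for $z\ge0$. With $G(z)=z^{-1/\gamma}$ for $z\ge1$, one has $S_x/G=(1+G^{\varrho(x)})^{-1/\varrho(x)}$. Condition (M) therefore holds for large $M$, with $c\equiv1$.

For the corresponding class, the three exponents of Theorem 3 are $1/6$, $1/3$ and $7/18$. The local exponent $r(\varrho(x),1)$ approaches $7/25$ as $x\to1$. It thus exceeds the pooled exponent, although the skedasis function is constant.

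**An exact tail on an unknown set** Consider models of smoothness $1$ in which $[0,1]$ is $\rho_0$-accurate, with $\rho_0<1$. Under (D), Theorems 1 and 2 give the following values.

| The tail is exactly generalized Pareto on an unknown | Best exponent |
|---|---|
| interval, however short | $1/2$ |
| closed set of positive measure | $1/3$ |
| closed set of measure at least $0.99$ | $1/3$ |
| closed set of Hausdorff dimension one | $\rho_0/(2\rho_0+1)$ |

## 5 Conclusion

When the quality of the tail approximation varies with the covariate, the rates of [13] for heteroscedastic extremes can be improved by a power of $n$. The improvement requires using the covariate, and Theorems 2 and 3 give its exact extent at the level of exponents.

The powers of $\ln n$ in our upper and lower bounds do not match. The estimator $\hat\gamma_n$ establishes what is attainable, and we make no claim about its computation. By Theorem 3, its rates cannot be uniform in general. The median estimator $\check\gamma_n$ is elementary and has a uniform guarantee, but it uses the value $\varrho(1/2)$.

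## 6 Proofs

Below, $C$ denotes a constant that does not depend on $n$ and may change from line to line. The number of design points in $W$ is $n_W$. Under (D), $n_W\ge n|W|/d-1$.

### 6.1 Preliminary results

Let $\bar N_W(z):=\sum_{x_i\in W}S_{x_i}(z)$. Let $E_n$ be the event that

$$|N_W(z)^{1/2}-\bar N_W(z)^{1/2}|\le\Delta_n\quad\text{for all closed intervals }W\text{ and all }z.$$

**Lemma 1.** *For every model and every design, $\mathbb P(E_n)\ge1-4/n$.*

**Proof of Lemma 1** – Let $N$ be a sum of independent indicators with mean $m$. Chernoff's bound and the inequality $y\ln(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ show that each of the events $\{\pm(\sqrt N-\sqrt m)>2\sqrt{\ln n}\}$ has probability at most $n^{-4}$.

Fix $W$ and $j\in\{0,\dots,n\}$. By monotonicity in $z$, the variables

$$\sup\{N_W(z):\bar N_W(z)\le j\}\quad\text{and}\quad\inf\{N_W(z):\bar N_W(z)\ge j\}$$

are sums of independent indicators, with means at most $j$ and at least $j$ respectively. Empty ranges of $z$ are ignored. Apply the upper deviation bound to the first variable and the lower one to the second.

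Intervals select at most $n^2$ non-empty sets of observations, so all these bounds hold with probability at least $1-2(n+1)n^{-2}\ge1-4/n$. For a given $z$, take $j=\lceil\bar N_W(z)\rceil$ and $j=\lfloor\bar N_W(z)\rfloor$. Rounding changes the square root by at most one. ∎

The second lemma is deterministic.

**Lemma 2.** *Let $G$ be of the form (1) with $|\gamma|\le M$. Let $k\ge1$ be an integer, $\kappa>8k$ and $\tau\in(0,1/10]$. Suppose that*

$$|N_W(z)-\kappa G(z)|\le\tau k\quad\text{whenever }z>\mu\text{ and }\kappa G(z)\in[k/2,8k].$$

*Then $|\hat\gamma_W(k)-\gamma|\le C_M\tau$, where $C_M$ depends only on $M$.*

**Proof of Lemma 2** – One has $G^\leftarrow(\alpha)=\mu+\sigma\int_\alpha^1u^{-\gamma-1}du$. Let $j\in\{1,2,4\}$. The count $N_W$ is larger than $jk$ at $G^\leftarrow((j+2\tau)k/\kappa)$ and smaller than $jk$ at $G^\leftarrow((j-2\tau)k/\kappa)$. Hence $Y_{[jk]}=G^\leftarrow(u_jk/\kappa)$ with $|u_j-j|\le2\tau$, and

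$$\hat\gamma_W(k)=\log_2\left(\int_{u_1}^{u_2}u^{-\gamma-1}du\Big/\int_{u_2}^{u_4}u^{-\gamma-1}du\right).$$

The right-hand side equals $\gamma$ at $(u_1,u_2,u_4)=(1,2,4)$. It is continuously differentiable on the compact set where $|\gamma|\le M$ and $|u_j-j|\le1/5$, which gives the result. ∎

The lower bounds are built from hazard rates. Fix a sign $\varsigma\in\{-1,1\}$. Let $T_i\ge0$ have hazard rate $h(x_i,\cdot)$, and put $Y_i=e^{T_i}$ if $\varsigma=1$ and $Y_i=2-e^{-T_i}$ if $\varsigma=-1$. A constant hazard rate $\lambda$ gives (1) with $\gamma=\varsigma/\lambda$, $\mu=1$ and $\sigma=1/\lambda$.

Suppose that $h=\lambda+b$ with $\int_0^\infty|b(x,s)|ds\le1$, and put $c(x)=\exp(-\int_0^\infty b(x,s)ds)$. At the level $z$ corresponding to $t$,

$$G(z)=e^{-\lambda t},\qquad \frac{S_x(z)}{G(z)}=e^{-\int_0^tb(x,s)ds},\qquad \left|\frac{S_x(z)}{G(z)}-c(x)\right|\le e\int_t^\infty|b(x,s)|ds. \tag{6}$$

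Next, let $h,h'\ge\underline\lambda>0$ be bounded hazard rates that agree on $[0,t_0)$ and differ by at most $\chi$ elsewhere. Their Kullback–Leibler divergence satisfies

$$\mathrm{KL}(h,h')=\mathbb E_h\int_0^T\Big(h\ln\frac h{h'}-h+h'\Big)dt\le\frac{\chi^2}{\underline\lambda^2}\,\mathbb P_h(T\ge t_0). \tag{7}$$

Indeed, the integrand is at most $(h-h')^2/h'$, and $\mathbb E_h(T-t_0)_+\le\mathbb P_h(T\ge t_0)/\underline\lambda$.

**Lemma 3.** *Let $J,K\ge1$ be integers and $R\ge J$. There are probability measures $\pi_1,\dots,\pi_J$ on $[-R,R]$ with the same moments up to order $K$ and with $\pi_\omega(\{\omega\})\ge1-J^2K^2/R$ for every $\omega$.*

**Proof of Lemma 3** – For a polynomial $p$ of degree at most $K$, Markov's inequality for derivatives gives

$$|p(\omega)-p(0)|\le JK^2R^{-1}\sup_{[-R,R]}|p|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_\omega$ on $[-R,R]$, of total variation at most $JK^2/R$, such that $\int p\,d\nu_\omega=p(\omega)-p(0)$ for all these $p$. Let $\nu=\sum_\omega|\nu_\omega|$ and

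$$\pi_\omega=\frac{\mathrm{Dirac}_\omega+\nu-\nu_\omega}{1+\|\nu\|}.$$

This is a probability measure with mass at least $1-\|\nu\|$ at $\omega$. Moreover, $\int p\,d\pi_\omega=(p(0)+\int p\,d\nu)/(1+\|\nu\|)$ does not depend on $\omega$. ∎

The last lemma is the main step towards Theorem 2. Starting from a given model, it finds a small perturbation that defeats the estimator at one sample size while preserving most of the accurate set.

**Lemma 4.** *Let $\rho_0,\rho_1,\beta,r^*$, the designs and $\tilde\gamma_n$ be as in Theorem 2. Let $\lambda>0$, and let $b$ satisfy $|b|\le\lambda/2$ and $\int_0^\infty|b(x,t)|dt\le1$ for all $x$. Let $U_1,\dots,U_J$ be disjoint compact subsets of $[0,1]$ whose union $U$ has measure less than $\eta'$. Write*

$$\ell=\ln n,\qquad\varepsilon=n^{-r^*},\qquad\delta=\varepsilon\ell^{-6},\qquad t_i=\frac{r^*\ell}{\lambda\rho_i}\quad(i=0,1).$$

*For all large $n$, there are $\omega\in\{1,\dots,J\}$, a closed set $V$ with $|V|\ge1-\eta'$ and a function $q$ such that:*

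*(a) $|q(x,t)|\le2\varepsilon\ell^{-3}$ and $|q(x,t)-q(x',t)|\le6\ell^{-2}|x-x'|^\beta$;*

*(b) $q(x,t)=0$ if $t\ge t_0$, or if $x\in V$ and $t\ge t_1$, or if $x\in U_\omega$;*

*(c) with $\lambda'=\lambda+\delta\omega$, under the hazard rates $\lambda'+b+q$,*

$$\mathbb P\big(|\tilde\gamma_n-\varsigma/\lambda'|\le2\varepsilon\ell^{-7}\big)\le2/J.$$

*If $\rho_1=\rho_0$ and $U$ is empty, $q$ can be chosen independent of $x$.*

**Proof of Lemma 4** – Note that $t_1\le t_0\le C\ell$ and $e^{-\lambda t_i}=\varepsilon^{1/\rho_i}$. By the definition of $r^*$,

$$n\varepsilon^{2+1/\rho_0}\le1,\qquad n\varepsilon^{2+1/\rho_1+1/\beta}\le1. \tag{8}$$

*Step 1: the perturbations.* Fix a Lipschitz function $u:[0,1]\to[0,J]$ equal to $\omega$ on each $U_\omega$, with $u=0$ if $U$ is empty. Cut $[0,1]$ into $B=\lceil\varepsilon^{-1/\beta}\rceil$ closed blocks $I_j$ of equal length. Call a block *free* if it does not meet $U$ and its interior contains at most $n\ell/B$ design points.

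The blocks with too many points have total length at most $1/\ell$. Since $U$ is compact, those meeting $U$ have total length $|U|+o(1)$.

Let $R=\ell^3$ and $\phi_j(x)=\min\{1,B\ell\operatorname{dist}(x,\mathbb R\setminus I_j)\}$. For numbers $\xi_j\in[-R,R]$ indexed by the free blocks, put

$$v_\xi=u+\sum_{j\ \rm free}(\xi_j-u)\phi_j,\qquad V=\{v_\xi=\omega\},$$

$$q(x,t)=\delta\,(u(x)-\omega)\,\mathbb I_{\{t<t_1\}}+\delta\,(v_\xi(x)-\omega)\,\mathbb I_{\{t_1\le t<t_0\}}.$$

Property (b) and the last assertion of the lemma follow from these formulas. For large $n$, the function $v_\xi$ is bounded by $R$ and is $3RB\ell$-Lipschitz. Since $B^\beta\le2/\varepsilon$,

$$|v_\xi(x)-v_\xi(x')|\le3R\,(B\ell|x-x'|)^\beta\le6\ell^4\varepsilon^{-1}|x-x'|^\beta.$$

Thus (a) holds for large $n$, for all $\omega$ and $\xi$.

The perturbed hazard rates are

$$\lambda'+b+q=\lambda+b+\delta u\,\mathbb I_{\{t<t_1\}}+\delta v_\xi\,\mathbb I_{\{t_1\le t<t_0\}}+\delta\omega\,\mathbb I_{\{t\ge t_0\}}. \tag{9}$$

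For large $n$, they are at least $\lambda/4$, with or without the last term. Since $R\delta t_0\to0$, they also give $\mathbb P(T\ge t_i)\le C\varepsilon^{1/\rho_i}$ for $i=0,1$.

Draw the $\xi_j$ independently from the measure $\pi_\omega$ of Lemma 3, with $K=\lceil\ell\rceil$. Let $Q_\omega$ be the resulting law of the sample. Let $Q'_\omega$ be its law when the last term of (9) is removed.

*Step 2: levels above $t_0$.* By (7) and (8), for each $\xi$, removing this term changes the law of the sample by a Kullback–Leibler divergence of at most

$$Cn\delta^2\varepsilon^{1/\rho_0}\le C\ell^{-12}.$$

By Pinsker's inequality, $Q_\omega$ and $Q'_\omega$ are at total variation distance $o(1)$.

*Step 3: levels between $t_1$ and $t_0$.* The law $Q'_\omega$ is a product. It has one factor for the interior of each free block, and a remaining factor that does not depend on $\omega$.

Fix a free block $I_j$. Let $\mathbb E^0$ and $h_i^0$ denote the expectation and the hazard rates when $\xi_j=0$, and put $g_i=\delta\phi_j(x_i)\mathbb I_{[t_1,t_0)}$. The likelihood ratio of $\xi_j=\zeta$ to $\xi_j=0$ is $\Lambda(\zeta)=\prod_i\Lambda_i(\zeta)$, where the product is over the design points interior to $I_j$ and

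$$\Lambda_i(\zeta)=\left(1+\zeta\,\frac{g_i(T_i)}{h_i^0(T_i)}\right)\exp\left(-\zeta\int_0^{T_i}g_i(t)dt\right).$$

Each $\Lambda_i$ is entire in $\zeta$, and $\mathbb E^0\Lambda_i(\zeta)=1$ for all complex $\zeta$ by analytic continuation. For $|\zeta|\le4R$,

$$|\Lambda_i(\zeta)-1|\le CR\delta\ell\,\mathbb I_{\{T_i\ge t_1\}}=C\varepsilon\ell^{-2}\,\mathbb I_{\{T_i\ge t_1\}}.$$

There are at most $n\ell\varepsilon^{1/\beta}$ factors. Hence, by (8), for large $n$,

$$\mathbb E^0|\Lambda(\zeta)|^2=\prod_i\big(1+\mathbb E^0|\Lambda_i(\zeta)-1|^2\big)\le\exp\big(C\ell^{-3}\,n\varepsilon^{2+1/\rho_1+1/\beta}\big)\le4.$$

Write $\Lambda(\zeta)=\sum_ma_m\zeta^m$. Cauchy's formula on $|\zeta|=4R$ gives $\mathbb E^0|a_m|\le2(4R)^{-m}$. Since the moments of the $\pi_\omega$ agree up to order $K$,

$$\mathbb E^0\left|\int\Lambda\,d(\pi_\omega-\pi_{\omega'})\right|\le\sum_{m>K}2R^m\cdot2(4R)^{-m}\le2\cdot4^{-K}.$$

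At most $n$ blocks have a design point in their interior, and $n4^{-K}\to0$. The laws $Q'_\omega$, and therefore the laws $Q_\omega$, are at mutual total variation distance $o(1)$.

*Step 4: choice of $\omega$ and $\xi$.* The values $\varsigma/(\lambda+\delta\omega)$ are separated by at least $\delta/C$. The events

$$D_\omega=\{|\tilde\gamma_n-\varsigma/(\lambda+\delta\omega)|\le2\varepsilon\ell^{-7}\}$$

are thus disjoint for large $n$, and some $\omega$ satisfies $Q_\omega(D_\omega)\le1/J+o(1)$. By Markov's inequality, the values of $\xi$ for which (c) fails have prior probability at most $1/2+o(1)$.

Since $J^2K^2/R\to0$, the free blocks with $\xi_j\ne\omega$ have expected total length $o(1)$. A fraction at least $1-2/\ell$ of every other free block lies in $V$. Hence $|V|\ge1-\eta'$ with prior probability tending to one, and some $\xi$ meets both requirements. ∎

### 6.2 Proofs of main results

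**Proof of Theorem 1** – *Step 1: for each $j$ and all large $n$, one has $\gamma\in\Gamma_{n,j}$ on $E_n$.*

If, for all large $n$, no sample in $E_n$ leads to an accepted candidate of $H_j$, then $\Gamma_{n,j}=\mathbb R$ on $E_n$ and the claim holds. Otherwise, along a subsequence, there are samples in $E_n$ with accepted candidates $\vartheta_n$. By compactness, we may assume that $\vartheta_n\to\vartheta'=(G',c',A')$.

Fix $x\in[0,1]$ and $z>\mu'$, and let $W=[x-n^{-1/2},x+n^{-1/2}]\cap[0,1]$. Combining (4) with the definition of $E_n$,

$$\Big(\sum_{x_i\in W}S^-_{\vartheta_n}(x_i,z)\Big)_+^{1/2}-2\Delta_n\le\bar N_W(z)^{1/2}\le\Big(\sum_{x_i\in W}S^+_{\vartheta_n}(x_i,z)\Big)^{1/2}+2\Delta_n.$$

Divide by $n_W^{1/2}$. Under (D), $\Delta_n^2/n_W\to0$, so continuity gives

$$S^-_{\vartheta'}(x,z)\le S_x(z)\le S^+_{\vartheta'}(x,z).$$

As $x$ and $z>\mu'$ are arbitrary, $\vartheta'$ is accepted on $E_n$ for every $n$. Taking $x\in A'$ shows that $S_x$ has the endpoint of $G'$ and is asymptotically proportional to $G'$. It is also asymptotically proportional to $G$. Hence $G'$ has index $\gamma$, and the claim follows.

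*Step 2: the length of $\Gamma_{n,j}$.* Let $H_j=(M,\rho,\beta,\mathcal L)$, and consider two accepted candidates with sets $A$ and $A'$. We choose $\tau$ and $W$ as follows.

- If $\mathcal L=\{I\}$ with $I$ a non-degenerate interval, put $\tau=(\ln n/n)^{r(\rho)}$ and $W=I$.
- Otherwise, put $\tau=(\ln n/n)^{r(\rho,\beta)}$, and let $W\subset[0,1]$ have length $\tau^{1/\beta}$ and contain a point of $A\cap A'$.

In both cases, $\operatorname{dist}(\cdot,A)^\beta$ and $\operatorname{dist}(\cdot,A')^\beta$ are at most $\tau$ on $W$. With $k=\lceil\tau^{-2}\ln n\rceil$, condition (D) gives $k/n_W\le C\tau^{1/\rho}$ for large $n$.

Take the functions $G$ and $c$ of either candidate, and put $\kappa=\sum_{x_i\in W}c(x_i)\ge n_W/M$. For large $n$, $\kappa>8k$. If $\kappa G(z)\in[k/2,8k]$, then $G(z)^\rho\le C\tau$, so both sums in (4) are within $C\tau k$ of $\kappa G(z)$. Since $\Delta_n\le C\tau\sqrt k$, acceptance implies

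$$|N_W(z)-\kappa G(z)|\le C\big(\tau k+\Delta_n\sqrt k+\Delta_n^2\big)\le C\tau k.$$

By Lemma 2, the indices of both candidates are within $C\tau$ of the same number $\hat\gamma_W(k)$. The constants depend only on $H_j$ and $d$. Thus, for large $n$, either $\Gamma_{n,j}=\mathbb R$ or its length is at most $C\tau$.

*Step 3: conclusion.* Let $A$ be the $\rho$-accurate set. In case (i), shrink it to a closed interval with rational endpoints. By (2), $c$ is $\beta$-Hölder with constant $L$. Comparing $x$ with a nearest point of $A$ gives

$$|S_x(z)-c(x)G(z)|\le G(z)\left[C\,G(z)^\rho+2L\operatorname{dist}(x,A)^\beta\right].$$

For $M$ large enough, the true triple $(G,c,A)$ is therefore a candidate of a hypothesis $H_{j^*}$ with exponents $\rho$ and $\beta$, and it is accepted on $E_n$. In case (i), this hypothesis is chosen with $\mathcal L=\{A\}$.

By Step 1, for large $n$ and on $E_n$, the intersection $\Gamma_{n,1}\cap\dots\cap\Gamma_{n,j^*}$ contains $\gamma$. Both $\hat\gamma_n$ and $\gamma$ then lie in $\Gamma_{n,j^*}\ne\mathbb R$. Step 2 and Lemma 1 complete the proof. ∎

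**Proof of Theorem 2** – Choose $\varsigma$, $\lambda_0>0$ and $0<\chi_0\le\min(1,\lambda_0/2)$ such that $\varsigma/\lambda\in O$ whenever $|\lambda-\lambda_0|\le\chi_0$. Let $\mathcal C_0=\{0,1\}^{\mathbb N}$. We construct recursively numbers $n_k,\lambda_k,\chi_k$, functions $q_k$, closed sets $V_k$ and cylinders $\mathcal C_k\subset\mathcal C_{k-1}$.

*Stage $k$.* Only countably many of the disjoint sets $A_w$ have positive measure. We can therefore pick distinct $w^1,\dots,w^k\in\mathcal C_{k-1}$ whose sets are null. These sets have disjoint compact neighborhoods $U_1,\dots,U_k$ in $[0,1]$, of total measure less than $\eta'=2^{-k}\eta$.

Apply Lemma 4 with $J=k$, $\lambda=\lambda_{k-1}$ and $b=q_1+\dots+q_{k-1}$. Take $n=n_k$ larger than the previous sample sizes, and so large that

$$(1+t_0)(k\delta+6\ell^{-2})\le\chi_{k-1}/2. \tag{10}$$

Denote the resulting objects by $\omega$, $\lambda_k$, $q_k$ and $V_k$, and the parameters by $\varepsilon_k$, $\ell_k$ and $t_{i,k}$. By continuity of the Cantor family, there is a cylinder $\mathcal C_k\subset\mathcal C_{k-1}$ containing $w^\omega$ such that $A_w\subset U_\omega$ for all $w\in\mathcal C_k$.

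Finally, choose $\chi_k\in(0,\chi_{k-1}/2]$ with $\chi_kt_{0,k}\le1$, and so small that

$$\mathbb P\big(|\tilde\gamma_{n_k}-\varsigma/\lambda|\le\varepsilon_k\ell_k^{-7}\big)\le3/k \tag{11}$$

whenever $|\lambda-\lambda_k|\le\chi_k$ and the hazard rates are uniformly within $\chi_k$ of $\lambda_k+q_1+\dots+q_k$. This is possible by Lemma 4(c), inequality (7) with $t_0=0$, and Pinsker's inequality.

By (10) and Lemma 4(a),(b),

$$|\lambda_k-\lambda_{k-1}|+\sup|q_k|\le\frac{\chi_{k-1}}2,\qquad\int_0^\infty|q_k(x,t)|dt\le\frac{\chi_{k-1}}2\,\varepsilon_k, \tag{12}$$

$$\int_0^\infty|q_k(x,t)-q_k(x',t)|dt\le\frac{\chi_{k-1}}2|x-x'|^\beta. \tag{13}$$

Also, $\sum_{m>k}\chi_{m-1}/2\le\chi_k$ for all $k\ge0$, and $\lambda_k$ increases. In particular, the assumptions of Lemma 4 hold at the next stage.

*The limit model.* Let $\lambda=\lim\lambda_k$ and $b=\sum_kq_k$, and consider the hazard rates $\lambda+b$. The index is $\gamma=\varsigma/\lambda\in O$. By (12), inequality (11) applies for every $k$, which proves (5). Condition (2) and continuity in $x$ follow from (6) and (13). For $w\in\bigcap_k\mathcal C_k$, every $q_k$ vanishes on $A_w$, so this set is exact.

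It remains to check accuracy. Let $V=\bigcap_kV_k$, a closed set of measure at least $1-\eta$. Take either $i=0$ and $x\in[0,1]$, or $i=1$ and $x\in V$. Then

$$\int_t^\infty|q_k(x,s)|ds\le\frac{\chi_{k-1}}2\,\varepsilon_k\,\mathbb I_{\{t<t_{i,k}\}}.$$

If $\rho_i=\infty$, the right-hand side is zero. Otherwise, (10) and the choice of $\chi_k$ give $(\lambda-\lambda_{k-1})t_{i,k}\le2$. For $t<t_{i,k}$, it follows that

$$\varepsilon_k=e^{-\rho_i\lambda_{k-1}t_{i,k}}\le e^{2\rho_i}e^{-\rho_i\lambda t}.$$

Summing over $k$ and using (6) gives (3), with exponent $\rho_i$ and constant $e^{1+2\rho_i}\chi_0$. The case $i=0$ also gives the uniform convergence required in (F). ∎

In this construction, $\sup|b|$, $\int|b|$, $|\ln c|$ and the constants in (3) can all be made arbitrarily small by decreasing $\chi_0$. We use this below.

**Proof of Proposition 1** – Run the preceding construction with $\rho_1=\rho_0$ and all the sets $U_\omega$ empty, omitting the cylinders. The functions $q_k$ then do not depend on $x$. We obtain a single survival function $\bar S$, satisfying (3) with exponent $\rho_0$, such that (5) holds for *i.i.d.* samples from $\bar S$.

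Let $\psi:[0,1]\to[0,1/2]$ be Lipschitz, vanish outside $I_0$ and have integral $\bar\psi>0$. If $\chi_0$ is small enough, the density of $\bar S$ is at least $1-\bar\psi/2$ times that of $G$. Then $F=G+(\bar S-G)/\bar\psi$ is a survival function. Put

$$S_x=(1-\psi(x))\,G+\psi(x)\,F.$$

This is a model of smoothness $1$ in which $[0,1]$ is $\rho_0$-accurate and the complement of $I_0$ is exact. Also, $\bar S=(1-\bar\psi)G+\bar\psi F$.

In both sampling schemes, let $N$ be the number of observations drawn from the component $F$. Given $N$, a symmetric statistic has the same law in the two schemes.

In the model $(S_x)$, the variable $N$ has mean $n\bar\psi+O(1)$ and variance of order $n$. The bound $|\mathbb Ee^{isN}|\le\exp\{-\operatorname{Var}(N)(1-\cos s)\}$ and Fourier inversion show that its point masses are at most $C/\sqrt n$.

In the *i.i.d.* scheme, $N$ is binomial. By the de Moivre–Laplace theorem, for each $y>0$ and large $n$, its point masses within $y\sqrt n$ of $n\bar\psi$ are at least $c_y/\sqrt n$, with $c_y>0$. Together with Chebyshev's inequality, this gives, for every symmetric event $D$,

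$$\mathbb P(D)\le Cc_y^{-1}\,\mathbb P_{\rm iid}(D)+Cy^{-2}.$$

Apply this to the events in (11). Letting $k\to\infty$ and then $y\to\infty$ proves (5) for the model $(S_x)$. ∎

**Proof of Corollary 1** – For given $\rho$ and $C$, the points satisfying (3) form a closed set $A(\rho,C)$, and

$$\{\rho(\cdot)>\rho\}\subset\bigcup_{C\in\mathbb N}A(\rho,C).$$

If $\rho<\rho_{\rm cat}$, one of these closed sets has non-empty interior. If $\rho<\rho_{\rm Leb}$, one of them has positive measure. A model of smoothness $\beta$ also has every smaller smoothness. Theorem 1 and the density of $\mathcal R$ therefore give the first assertion.

The other assertions follow from the first one and from Theorem 2, applied with the Cantor family of dimension one described in Section 2.3. ∎

**Proof of Corollary 2** – We use the open graph dichotomy of Feng [12], as stated in the introduction of [5]. It concerns a symmetric, irreflexive and open relation on an analytic Hausdorff space $X$. Either $X$ is a countable union of sets containing no related pair, or there is a continuous map from $\{0,1\}^{\mathbb N}$ to $X$ sending any two distinct points to related points.

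Disjointness is such a relation on $\mathcal A$. Hence $\mathcal A$ is $\sigma$-linked or contains a Cantor family.

In case (i), the second possibility is excluded, and Theorem 1(ii) applies with $\mathcal R$ containing $\rho_1$ and $\beta$.

In case (ii), the first possibility is excluded, since a linked family contains at most one member of a disjoint family. Apply Theorem 2 to a Cantor family in $\mathcal A$, with both accuracy exponents equal to $\rho_0$. An exact set is $\rho_1$-accurate, so the resulting model belongs to the class. The best exponent is thus at most $r(\rho_0)$, and Theorem 1(i) gives equality. ∎

**Proof of Theorem 3** – *Part (ii), upper bound.* Write $\bar\rho=\varrho(1/2)$ and $\ell=\ln n$. The set $\{\tilde\varrho\ge\bar\rho\}$ has measure at least $1/2$. Since $B$ is odd, it meets more than half of the $B$ intervals. On each such interval $W$, one has $\tilde\varrho\ge\bar\rho-M/\ell$ and $k/n_W\le C\tau_n^{1/\bar\rho}$.

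Put $\kappa=\sum_{x_i\in W}c(x_i)$. If $\kappa G(z)\in[k/2,8k]$, then $1/(2Mn)\le G(z)\le C\tau_n^{1/\bar\rho}$. Hence, for $x\in W$,

$$G(z)^{\tilde\varrho(x)}\le G(z)^{\bar\rho}\,(2Mn)^{M/\ell}\le C\tau_n.$$

On $E_n$, it follows that $|N_W(z)-\kappa G(z)|\le C\tau_nk$. By Lemma 2, a strict majority of the Pickands estimators lie within $C\tau_n$ of $\gamma$, and so does their median. All constants are uniform over (M), and Lemma 1 gives the stated probability.

*Part (ii), lower bound.* Let $\varsigma=1$, $\varepsilon=n^{-r(\bar\rho)}$, $t_0=r(\bar\rho)\ell/\bar\rho$ and $\delta=4a\varepsilon$, with $a\le1/4$. Let $u$ equal $0$ on $[0,1/2-1/\ell]$, equal $1$ on $[1/2+1/\ell,1]$, and be affine in between. For $\omega\in\{0,1\}$, consider the hazard rates

$$1+\delta u(x)\,\mathbb I_{\{t<t_0\}}+\delta\omega\,\mathbb I_{\{t\ge t_0\}}.$$

They are of the form $\lambda+b$, with $\lambda=1+\delta\omega$ and $b=\delta(u-\omega)\mathbb I_{\{t<t_0\}}$.

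Take $\tilde\varrho(x)=\varrho(x)$ if $\omega=1$, and $\tilde\varrho(x)=\varrho(1-x)$ if $\omega=0$. Wherever $b(x,\cdot)$ is not identically zero, $\tilde\varrho(x)\le\bar\rho+M/\ell$, and hence $(\lambda\tilde\varrho(x)-\bar\rho)t_0\le C$. For such $x$ and $t<t_0$,

$$\int_t^\infty|b(x,s)|ds\le4a\,e^{-\bar\rho t_0}(t_0-t)\le\frac{4a}{\bar\rho}\,e^{-\bar\rho t}\le Ca\,e^{-\lambda\tilde\varrho(x)t},$$

where $C$ does not depend on $a$. By (6), both models satisfy (M) if $a$ is small.

By (7), the Kullback–Leibler divergence between the two samples is at most $n\delta^2e^{-t_0}=16a^2$. Their total variation distance is thus at most $1/2$ for small $a$. The two indices differ by more than $\delta/2$. Any estimator therefore errs by at least $\delta/4=a\varepsilon$, with probability at least $1/4$, in one of the two models.

*Part (i).* Under (M), $\tilde\varrho\ge\varrho(0)$ everywhere. Take $W=[0,1]$, $\tau=(\ln n/n)^{r(\varrho(0))}$ and $k=\lceil\tau^{-2}\ln n\rceil$. As above, Lemmas 1 and 2 show that the symmetric estimator $\hat\gamma_W(k)$ has error $\mathcal O_{\mathbb P}(\tau)$.

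Conversely, given $s>r(\varrho(0))$, choose $x'>0$ with $r(\varrho(x'))<s$. Apply Proposition 1 with $I_0=[0,x']$ and $\rho_0=\varrho(x')$. If the construction starts from $\lambda_0=1$ and a small $\chi_0$, the resulting model satisfies (M) with $\tilde\varrho=\varrho$. By (5), the given symmetric estimator does not have exponent $s$ on it.

*Part (iii).* The continuous function $\tilde\varrho$ has maximum $\varrho(1)$. For each $\rho<\varrho(1)$, some non-degenerate interval is therefore $\rho$-accurate, and Theorem 1(i) applies.

Conversely, use Theorem 2 with $\beta=1$ and $\rho_0=\rho_1=\varrho(1)$, starting from $\lambda_0=1$ and a small $\chi_0$. The resulting model satisfies (M), and (5) excludes every exponent larger than $r(\varrho(1))$. ∎
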